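# A SHORT CONVERGENCE PROOF FOR EYDELAND'S MINIMIZATION PROCEDURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Eydeland's procedure minimizes a convex sum $\Phi=\sum f_i$ of continuous non-negative functions by successively minimizing weighted sums of compositions $g_i(f_i(x))$. Here the $g_i$ are convex $C^1$ functions whose derivatives have a positive lower bound on the values of the $f_i$. His main theorem asserts that the iterates, bounded or not, form a minimizing sequence when the $f_i$ are convex outside a ball. We give a short proof based on one inequality and a midpoint argument. For unbounded iterates the printed hypotheses suffice. For bounded iterates we assume a tangency identity which the original proof uses without justification. It holds, for instance, for convex or locally Lipschitz $f_i$, and an example shows that the theorem is false without it.

AMS Subject Classifications: 65K05, 90C25

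Key Words: Transformation of the objective function, majorization-minimization, minimizing sequence, unbounded iterates

## SIGNIFICANCE AND EXPLANATION

The usual short convergence proofs for reweighting methods examine a limit point of the iterates. Eydeland's theorem also covers iterates that escape to infinity, and this case takes up most of his proof. We settle it in a few lines, using only the definition of convexity and the Bolzano–Weierstrass theorem.

---

**1.** This paper concerns the problem of generating points $x^k$ with

$$\lim_{k\to\infty}\Phi(x^k)=\inf_{x\in D}\Phi(x),\qquad \Phi=\sum_{i=1}^m f_i ,$$

where $D\subset\mathbb R^n$ is convex, $\Phi$ is convex, and the $f_i$ are continuous and non-negative. Eydeland [3] replaces each $f_i$ by a more tractable composition $g_i(f_i(x))$ and minimizes a weighted sum of these at every step. His Theorem 1 asserts convergence to the infimum when the iterates have a bounded subsequence. His Theorem 2, which we take as the main theorem, drops this requirement when the $f_i$ are convex outside a ball.

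As printed, both statements are false (Example 1 below). The proof of the first uses an identity between directional derivatives, displayed between formulas (12) and (13) of [3], which does not follow from the hypotheses. The proof of the second invokes the first. We make this identity a hypothesis, called (T), and prove both theorems with no other addition. When the iterates are unbounded and the $f_i$ are convex outside a ball, (T) is not needed.

The procedure is now recognized as a majorization-minimization method; see the survey [4]. For iterates with a limit point, the short argument of Razaviyayn, Hong and Luo [7, Theorem 1] applies, and we follow it. Their assumption (A3) is the condition (T). That argument says nothing when $|x^k|\to\infty$. Results which dispense with boundedness, such as those of Byrne [1] and Mairal [5, Proposition 2.3], impose conditions on the auxiliary functions that are not assumed here. We know of no earlier proof of the unbounded case except the one in [3], although we have not seen the author's earlier papers cited there. Our contribution is a short proof of this case, together with the correction of the statement.

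Section 2 contains the whole proof of the main theorem, and Section 3 gives a simple criterion for (T). Section 4 records, for completeness, how a known argument handles the $x$-dependent transformations of [3]. Section 5 contains examples. No outside result beyond elementary calculus is used.

**2.** We work in the setting of [3, Section 2]. Let $D\subset\mathbb R^n$ be non-empty and convex. For $i=1,\dots,m$ assume that

$$f_i:\operatorname{cl}D\to[0,+\infty]\ \text{ is continuous and is finite on } D;\qquad \Phi=\sum f_i\ \text{ is convex on } D;\tag{1}$$

$$g_i\in C^1[0,\infty)\ \text{ is convex};\qquad g_i'(f_i(x))\ge\delta>0\quad\text{for } x\in D.\tag{2}$$

Put $g_i(+\infty)=+\infty$. The procedure is

$$x^0\in D,\qquad x^{k+1}\in\operatorname*{Arg\,min}_{x\in\operatorname{cl}D}\ \sum_{i=1}^m\frac{g_i(f_i(x))}{g_i'(f_i(x^k))},\qquad k=0,1,\dots\tag{3}$$

As in [3], these minima are assumed to be attained, and any minimum point may be chosen.

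Let $C=\{x\in\operatorname{cl}D:\Phi(x)<\infty\}$. By continuity, $C$ is convex, $\Phi$ is convex on $C$, and $\inf_C\Phi=\inf_D\Phi$. All the iterates lie in $C$.

Write $F=(f_1,\dots,f_m)$. This function maps $C$ into the closed convex set $I=\prod_i[\inf_D f_i,\infty)$. Since $g_i'$ is continuous and non-decreasing, $g_i'\ge\delta$ on the $i$-th factor of $I$. Therefore

$$S(u,v)=\sum_{i=1}^m\frac{g_i(u_i)-g_i(v_i)}{g_i'(v_i)}$$

is continuous on $I\times I$ and increasing in each $u_i$. Moreover,

$$S(v,v)=0,\qquad \nabla_uS(u,v)\big|_{u=v}=(1,\dots,1),\qquad S(u,v)\ge\sum_{i=1}^m(u_i-v_i),\tag{4}$$

where the inequality follows from the convexity of the $g_i$.

The identity used in [3] reads as follows at a point $x\in C$:

$$\lim_{\tau\downarrow0}\frac{S\big(F(x+\tau(y-x)),F(x)\big)}{\tau}=\Phi'(x;y-x)\qquad\text{for all }y\in D.\tag{T}$$

Here $\Phi'(x;y-x)$ is the right directional derivative. By convexity it exists, possibly with the value $-\infty$, and does not exceed $\Phi(y)-\Phi(x)$.

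**Theorem 1.** *Let (1) and (2) hold and let $\{x^k\}$ satisfy (3). Then $\Phi(x^k)\downarrow\inf_D\Phi$ in each of the following cases.*

*A) The sequence has a limit point at which (T) holds.*

*B) The sequence is unbounded, and for some $R$ all the $f_i$ are convex on every segment of $C$ lying in $\{|x|>R\}$.*

*In particular, if (T) holds throughout $C$, the conclusion is valid whenever $\{x^k\}$ has a bounded subsequence (Theorem 1 of [3]), and whenever the $f_i$ are convex outside a ball (Theorem 2 of [3]).*

**Proof.** By (4) and (3), for every $z\in C$,

$$\Phi(x^{k+1})-\Phi(x^k)\le S\big(F(x^{k+1}),F(x^k)\big)\le S\big(F(z),F(x^k)\big).\tag{5}$$

The choice $z=x^k$ shows that $\Phi(x^k)$ decreases to a limit $\bar\Phi\ge\inf_D\Phi\ge0$. Hence the left side of (5) tends to zero. Fix $y\in D$. It remains to show that $\bar\Phi\le\Phi(y)$.

A) Let $\bar x$ be the limit point. By continuity $\Phi(\bar x)=\bar\Phi$, so $\bar x\in C$. Passing to the limit in (5) along a subsequence converging to $\bar x$, we obtain

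$$S\big(F(z),F(\bar x)\big)\ge0\qquad\text{for all }z\in C.\tag{6}$$

Take $z=\bar x+\tau(y-\bar x)$. Then (T) gives $0\le\Phi'(\bar x;y-\bar x)\le\Phi(y)-\bar\Phi$.

B) Consider the midpoints $p^k=\frac12(x^k+y)$. Since

$$\Phi(p^k)\le\tfrac12\big(\Phi(x^k)+\Phi(y)\big)\tag{7}$$

and $f_i\ge0$, the vectors $F(x^k)$ and $F(p^k)$ are bounded. Choose a subsequence along which $|x^k|\to\infty$, $F(x^k)\to a\in I$ and $F(p^k)\to b\in I$.

Every point of the segment $[x^k,p^k]$ has norm at least $\frac12(|x^k|-|y|)$. For large $k$ in the subsequence the $f_i$ are therefore convex on this segment. Fix $\tau\in(0,1)$ and put $z=(1-\tau)x^k+\tau p^k$ in (5). As $S$ is increasing in its first argument,

$$\Phi(x^{k+1})-\Phi(x^k)\le S\big((1-\tau)F(x^k)+\tau F(p^k),\,F(x^k)\big).$$

In the limit, $0\le S(a+\tau(b-a),a)$. Divide by $\tau$ and let $\tau\downarrow0$. By (4) and (7),

$$0\le\sum_{i=1}^m(b_i-a_i)=\lim\big(\Phi(p^k)-\Phi(x^k)\big)\le\tfrac12\big(\Phi(y)-\bar\Phi\big).$$

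The final assertion of the theorem follows because a sequence either is unbounded or has a limit point. ∎

**Remark 1.** The idea of taking limits of the vectors $F(x^k)$ is Eydeland's. A similar use of compactness appears in the analysis of boosting by Collins, Schapire and Singer [2]. Testing the auxiliary function on a segment leading to a better point is also familiar; see [3, Lemma 3], [5] and [6].

The simplification comes from stopping at the midpoint. The half-segment $[x^k,p^k]$ avoids the ball, yet it gains at least half of $\Phi(x^k)-\Phi(y)$. This replaces the argument around formulas (14)–(27) of [3]. That argument uses a recession direction, a truncated cone, an auxiliary convex set in $\mathbb R^m$ with its own minimization problem, and a separate treatment of unattained infima.

**Remark 2.** The proof also shows what remains true under the printed hypotheses alone. Assume (1), (2) and convexity of the $f_i$ outside a ball, but not (T). Call $x$ a fixed point if $x^k=x$ permits $x^{k+1}=x$ in (3). By B) and (6), a sequence that fails to be minimizing is bounded, and all its limit points are non-optimal fixed points. Conversely, a non-optimal fixed point in $D$ yields a constant sequence that is not minimizing. Thus, for closed $D$, the conclusion holds for all sequences (3) if and only if every fixed point minimizes $\Phi$.

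**3.** We next show that (T) is a mild requirement: a one-sided bound on the increments of the $f_i$ implies it.

**Lemma 2.** *Assume (1) and (2), and let $x\in C$. Suppose that for each $y\in D$ there is $K\ge0$ such that*

$$f_i(x+\tau(y-x))\le f_i(x)+K\tau,\qquad i=1,\dots,m,\tag{8}$$

*for all small $\tau>0$. Then (T) holds at $x$. In particular, (T) holds throughout $C$ if, for each $i$, the function $f_i$ is locally Lipschitz on $C$, or $f_i$ is convex on $C$, or $g_i\circ f_i$ is convex on $C$.*

**Proof.** Put $z=x+\tau(y-x)$, $d_i=f_i(z)-f_i(x)$ and $s=\sum d_i=\Phi(z)-\Phi(x)$. By continuity $d_i\to0$ as $\tau\downarrow0$. By (8), $|d_i|\le2K\tau-d_i$, so $\sum|d_i|\le2mK\tau+|s|$. Hence (4) gives

$$S(F(z),F(x))=s+o\Big(\sum|d_i|\Big)=(1+o(1))\,s+o(\tau).$$

Dividing by $\tau$ we obtain (T), also when $s/\tau\to-\infty$.

For a locally Lipschitz or convex $f_i$ the bound (8) is immediate. If $g_i\circ f_i$ is convex, then

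$$d_i\le\frac{g_i(f_i(z))-g_i(f_i(x))}{g_i'(f_i(x))}\le\tau\,\frac{g_i(f_i(y))-g_i(f_i(x))}{g_i'(f_i(x))},$$

which again gives (8). ∎

**4.** Theorem 6 of [3] allows transformations $g_i^k(x,\alpha)$ that depend on $x$ and $k$, at the price of smoothness and a bounded subsequence. Here the argument of Nesterov [6] and Mairal [5] applies directly, and we claim no novelty for it.

Let the $f_i\ge0$ be of class $C^2$ on $D$, with convex sum $\Phi$. Let the $g_i^k$ be convex and of class $C^2$ on $\operatorname{cl}D\times[0,\infty)$, and put $h_i^k(x)=g_i^k(x,f_i(x))$. Assume that, uniformly in $i$, $k$ and $x\in D$,

$$\partial_\alpha g_i^k(x,f_i(x))\ge\delta>0,\qquad\|\nabla^2h_i^k(x)\|\le C_0 .$$

Starting from $x^0\in D$, let $x^{k+1}$ minimize over $D$ the function

$$S_k(z)=\sum_{i=1}^m\frac{h_i^k(z)-h_i^k(x^k)-\langle\partial_xg_i^k(x^k,f_i(x^k)),\,z-x^k\rangle}{\partial_\alpha g_i^k(x^k,f_i(x^k))}.$$

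**Theorem 3.** *Under the assumptions of this section, if $\{x^k\}$ has a bounded subsequence, then $\Phi(x^k)\downarrow\inf_D\Phi$.*

**Proof.** Convexity of the $g_i^k$ gives $\Phi(z)-\Phi(x^k)\le S_k(z)$. Also $S_k(x^k)=0$, $\nabla S_k(x^k)=\nabla\Phi(x^k)$ and $\|\nabla^2S_k\|\le M=mC_0/\delta$. For $y\in D$ and $\tau\in[0,1]$, Taylor's formula and the convexity of $\Phi$ yield

$$\Phi(x^{k+1})-\Phi(x^k)\le S_k\big(x^k+\tau(y-x^k)\big)\le\tau\big(\Phi(y)-\Phi(x^k)\big)+\tfrac12M\tau^2|y-x^k|^2 .$$

The choice $\tau=0$ shows that $\Phi(x^k)$ decreases to a limit $\bar\Phi$. Along the bounded subsequence we obtain $0\le\tau(\Phi(y)-\bar\Phi)+O(\tau^2)$, whence $\bar\Phi\le\Phi(y)$. ∎

**5. Example 1.** We show that (T) cannot be omitted from Theorem 1. Take $D=\mathbb R$, $m=2$, $g_1(\alpha)=g_2(\alpha)=\alpha^2$, and

$$\Phi(x)=\frac{7+|x-1|}{2},\qquad f_1(x)=2+\sqrt{\min\{|x|,1\}},\qquad f_2=\Phi-f_1 .$$

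Both $f_i$ are continuous and not less than $\frac12$, so (1) and (2) hold with $\delta=1$. For $|x|\ge1$ they coincide with the convex functions $3$ and $\Phi-3$. Every positive combination of $f_1^2$ and $f_2^2$ tends to infinity with $|x|$, and so attains its minimum. All the printed hypotheses on the functions in Theorems 1 and 2 of [3] are thus satisfied.

Let $x^0=0$. Since $f_1(0)=f_2(0)=2$, the point $x^1$ minimizes $G=f_1^2+f_2^2$, and $G(0)=8$. We have

$$\begin{aligned}
G(x)&\ge\tfrac12\Phi(x)^2>8 &&\text{for } x<0,\\
G(x)&=(2+\sqrt x)^2+(2-\sqrt x-\tfrac x2)^2=8+x^{3/2}+\tfrac14x^2>8 &&\text{for } 0<x\le1,\\
G(x)&\ge f_1(x)^2=9 &&\text{for } x>1 .
\end{aligned}$$

Consequently $x^k=0$ for all $k$, and $\Phi(x^k)=4$, whereas $\min\Phi=\frac72$. At $x=0$, $y=1$ the left side of (T) equals $0$ and the right side equals $-\frac12$.

**Example 2.** Let $D=\mathbb R^n$, $g_i(\alpha)=\alpha^2$ and $f_i(x)=(\varepsilon^2+|A_ix-b_i|^2)^{1/2}$, with $\varepsilon>0$, matrices $A_i$ and vectors $b_i$. Then (3) is the familiar iteratively reweighted least squares method. For $A_i$ equal to the identity it is a smoothed form of Weiszfeld's algorithm, which is discussed in [3, Section 5]. The $f_i$ are convex and (2) holds with $\delta=2\varepsilon$. By Lemma 2 and Theorem 1, every sequence (3) is minimizing. If the $A_i$ have a common non-zero null vector, the least squares solutions may be chosen so that $|x^k|\to\infty$, and it is case B) that applies.
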